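\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\newcommand{\Bun}{\mathrm{Bun}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\LP}{\mathrm{LP}}

\title{An Optimal Linear Relaxation for Partial Identifiability\\ Under Nondifferential Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurement error is often assumed to be nondifferential: a report depends on the true value and on nothing else. This assumption is non-linear, and the linear programming approach to partial identification handles it by giving it up. We determine how much of it an efficient method can retain. Suppose each level of a discrete variable is misreported with probability at most $\epsilon$. We give a linear program whose bounds are always valid, and for which every value between the bounds is attained by a nondifferential model that fits the data to within $\epsilon^2$ in total variation. This holds for any number of levels, with no rank or positivity condition, and for any linear causal model of the true variables. We then prove that the guarantee is optimal, including its constant. For every $t<1$ and all small $\epsilon$, replacing $\epsilon^2$ by $t\epsilon^2$ is NP-hard already for a three variable Markov chain. At that tolerance the best achievable approximation factor for the bias is $1/t$ as $\epsilon\to0$, and the same linear program attains it for all $t$ at once. We also treat several proxies and sampling error, and identify the largest class of invertible error mechanisms for which the problem is exactly convex.
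\end{abstract}

\section{Introduction}

Diagnoses, occupations, causes of death and survey responses are all recorded with error. An analyst seldom knows the error probabilities, but can often defend two weaker claims. The first is that each true value is usually reported correctly. The second is that errors are \emph{nondifferential}, meaning that the report is independent of the other variables given the truth. These claims rarely identify the target of inference, so one would like to compute the bounds they imply.

Finkelstein, Adams, Saria and Shpitser \cite{fass} showed that many measurement error models impose only linear constraints, so that their sharp bounds solve a linear program (LP). In their graphs the error may share a hidden cause with the true variables. Nondifferential error falls outside this class, even in the Markov chain $A\to X\to Y$ with $X$ unobserved. They solved this chain for binary $X$. For other non-linear models they proposed adding a latent confounder, which gives outer bounds of unknown quality. Later methods approach the sharp bounds by polynomial programming \cite{duarte,zhang}, with no polynomial bound on running time. This leaves a basic question: \emph{how close to the sharp bounds can an efficient method come?}

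In this work, we answer the question with matching upper and lower bounds. We judge a valid interval by its \textbf{tolerance}: the distance by which the observed distribution must be allowed to move for every point of the interval to become attainable. Sharp identified sets have tolerance zero. A tolerance below the sampling error costs about as much as sampling does. When error rates are at most $\epsilon$, ignoring the nondifferential assumption gives tolerance $\epsilon$.

Our main result is that the best tolerance achievable in polynomial time is $(1-o(1))\epsilon^2$, unless $\mathrm{P}=\mathrm{NP}$, and that one small LP achieves it. Specifically, we show the following.
\begin{enumerate}
\item One family of linear inequalities reduces the tolerance from $\epsilon$ to $\epsilon^2$ (Theorem \ref{thm:lp}).
\item No polynomial time method improves on this by any constant factor as $\epsilon\to0$. At every smaller tolerance $t\epsilon^2$, the LP has the optimal approximation factor (Theorem \ref{thm:hard}).
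\item For every fixed $\epsilon\le1/2$, at a small constant multiple of $\epsilon^2$ it is NP-hard to guarantee any non-trivial lower bound on a prevalence (Proposition \ref{prop:trivial}).
\item The second order guarantee extends to all the linear causal models of \cite{fass}, with any number of mismeasured variables and proxies (Proposition \ref{prop:general}). For a natural class of error mechanisms, which covers the binary case, an LP is exactly sharp (Proposition \ref{prop:exact}).
\end{enumerate}

Section \ref{sec:base} presents the LP for the Markov chain, Section \ref{sec:hard} shows that it is optimal, and Section \ref{sec:general} treats general models. Proofs are in the appendices. The one deep result they use is the standard hardness of label cover.

\section{The nondifferential error problem and the LP formulation}
\label{sec:base}

Let $X$ be an unobserved variable with $k$ levels, and let $Y$ be a proxy with the same levels. Let $A$ be a correctly measured discrete variable, which may collect instruments, treatments, outcomes and covariates. We write $P(a,y)$ for the observed table, $Q(a,x)$ for the distribution of $(A,X)$, and $M(x,y)$ for the probability that $Y=y$ given $X=x$. We treat all three as matrices. For a given $\epsilon\in(0,1)$ we assume:
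\begin{enumerate}
\item[(N)] Nondifferential error: $A\perp Y\mid X$, so that $(A,Y)$ has distribution $QM$.
\item[(E)] Bounded error rates: $M(x,x)\ge1-\epsilon$ for all $x$.
\end{enumerate}
For binary $X$, (E) is a lower bound on sensitivity and specificity. For general $X$ it is the lower bound on the probability of a correct report studied in \cite{molinari}.

The target is a linear function $\theta(Q)$, such as a prevalence or a mean. Let $d$ denote total variation distance. An \textbf{$\eta$-explanation} of $P$ is a pair $(Q,M)$ satisfying (E) with $d(QM,P)\le\eta$. Define
\[
\Theta(\eta)=\{\theta(Q):(Q,M)\text{ is an $\eta$-explanation of }P\},
\qquad B(\eta)=\theta(P)-\min\Theta(\eta).
\]
Thus $\Theta(0)$ is the sharp identified set. It contains the naive value $\theta(P)$, because $(P,I)$ is an explanation. The number $B(0)$ is the largest possible upward \textbf{bias} of the naive value. Downward bias is handled by negating $\theta$.

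Assumption (E) says that $M=(1-\epsilon)I+\epsilon K$ for a stochastic matrix $K$. That is, with probability $\epsilon$ the truth $x$ is replaced by a draw from $K(x,\cdot)$. Let $\phi(a,x,y)$ be the joint distribution of $A$, $X$ and this draw. Then (N) is the non-linear equation $\phi(a,x,y)=Q(a,x)K(x,y)$. The data bound one of its factors, since $(1-\epsilon)Q\le P$. We keep only the resulting inequality:
\begin{align}
\text{objective:}\quad&\theta(Q)\nonumber\\
\text{constraints:}\quad&\phi\ge0,\quad K\ge0,\quad\textstyle\sum_yK(x,y)=1,\quad\sum_y\phi(a,x,y)=Q(a,x),\nonumber\\
&\textstyle(1-\epsilon)Q(a,y)+\epsilon\sum_x\phi(a,x,y)=P(a,y),\label{eq:obs}\\
&(1-\epsilon)\phi(a,x,y)\le P(a,x)K(x,y).\label{eq:env}
\end{align}
We call \eqref{eq:env} the \textbf{envelope constraints}. They are an instance of McCormick's inequalities for a product \cite{mccormick}. Let $\cI$ be the interval of feasible objective values, and let $B_{\LP}=\theta(P)-\min\cI$.

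\begin{theorem}\label{thm:lp}
For every table $P$, every linear target and every $\epsilon\in(0,1)$,
\[
\Theta(0)\subseteq\cI\subseteq\Theta(\epsilon^2).
\]
Moreover, for every $t\in(0,1]$,
\[
B(0)\le B_{\LP}\le\frac{1-t\epsilon}{1-\epsilon}\cdot\frac1t\,B(t\epsilon^2).
\]
\end{theorem}

The explanation promised by the second inclusion is read directly from the LP solution: it is $(Q,(1-\epsilon)I+\epsilon K)$. With error rates of at most $5\%$, each reported value thus comes with a nondifferential model that reproduces the probability of every observable event to within $0.0025$.

\subsection*{Application: Bounding a prevalence with a binary instrument}

Let $\epsilon<1/3$, let $A$ be a fair coin, and let the levels be $\{0,1,2\}$. Suppose that
\[
P(Y\mid A=0)=(\tfrac23,\tfrac13,0),\qquad P(Y\mid A=1)=(\tfrac13,\tfrac23-\epsilon,\epsilon).
\]
The target is $Q(X=2)$, whose naive value is $\epsilon/2$. In any exact explanation, $X=0$ and $X=1$ both occur in arm $A=0$, where $2$ is never reported. Hence $M(0,2)=M(1,2)=0$, and the sharp lower bound is $\epsilon/2$.

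The relaxation of \cite{fass} confounds $X$ with $Y$, and gives the lower bound $0$ even with (E) imposed. To see this, divide the population into thirds with $X=0$, $X=1$ and $X=A$. Let a part of the last third, of total mass $\epsilon$, report $1$ as $2$.

In our LP, $Q(0,2)=0$ and $\phi(0,x,2)=0$. Summing \eqref{eq:env} over $x,y\ne2$ at $a=0$ gives $\sum_{x\ne2}P(0,x)K(x,2)\le\epsilon/2$. Since $P(1,x)\le2P(0,x)$ for $x\neq2$, the envelope constraints at $a=1$ limit false positives to $\epsilon^2/(1-\epsilon)$. For $\epsilon=0.05$, the sharp lower bound is $0.025$, ours is at least $0.022$, and the earlier relaxation gives $0$. \hfill\qedsymbol

\section{Optimality of the LP}
\label{sec:hard}

Theorem \ref{thm:lp} looks like the first step of an expansion. One might expect larger linear or semidefinite programs to reach tolerance $\epsilon^3$, then $\epsilon^4$, and so on. We show that no polynomial time method reaches even $0.99\epsilon^2$ for small $\epsilon$, unless $\mathrm P=\mathrm{NP}$. The input is the table $P$, written out in full with rational entries, together with the target.

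\subsection{A matching lower bound}

\begin{theorem}\label{thm:hard}
For every $\delta\in(0,1)$ there are an integer $L$ and an $\epsilon_0>0$ such that the following holds for every rational $\epsilon\in(0,\epsilon_0]$. Given a strictly positive table $P$ and a target $\theta(Q)=E_Q[h(X)]$, where $h$ takes values in $\{0,\dots,L\}$, it is NP-hard to distinguish between
\begin{enumerate}
\item[(i)] $B(0)\ge(1-\delta)\epsilon$, and
\item[(ii)] $B(t\epsilon^2)\le(t+\delta)\epsilon$ for all $t\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $t\in(0,1]$ and $0<\lambda<1/t$, and let $\epsilon$ be rational and sufficiently small. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm always returns a number between $B(0)$ and $\lambda B(t\epsilon^2)$. In particular, for $t<1$, none always returns an interval that contains $\Theta(0)$ and lies in the convex hull of $\Theta(t\epsilon^2)$.
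\end{corollary}

The corollary follows by choosing $\delta$ with $\lambda(t+\delta)<1-\delta$. By Theorem \ref{thm:lp}, the LP achieves $\lambda=(1+O(\epsilon))/t$. It is therefore asymptotically optimal along the whole trade-off between fit to the data and width of the bounds.

The construction behind Theorem \ref{thm:hard} uses errors that occur in sequence. Suppose level $y$ is sometimes reported as $z$, and that at some value of $A$ the data contain reports of $y$ but none of $z$. By (N), all those reports of $y$ must be false, so some third level $x$ must be reported as $y$. Ignoring such a requirement costs order $\epsilon^2$ in fit. We arrange the levels in many layers so that almost every error carries such a requirement. We then show that it is hard to tell whether all of the requirements can be met or almost none can.

\subsection{Fixed error rates}

The threshold $\epsilon_0$ in Theorem \ref{thm:hard} is very small. The order $\epsilon^2$ is nevertheless a barrier at every error rate up to $1/2$. Consider a prevalence $\theta(Q)=Q(X\in T)$ with naive value $p=P(Y\in T)$. Its sharp lower bound always lies in $[0,p]$, and it is hard to tell the two ends of this range apart.

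\begin{proposition}\label{prop:trivial}
For every $\delta\in(0,1)$ there is a $c>0$ such that, for every rational $\epsilon\in(0,1/2]$, it is NP-hard, given $P$ and $T$ with $p>0$, to distinguish $\min\Theta(0)=0$ from $\min\Theta(c\epsilon^2)\ge(1-\delta)p$.
\end{proposition}

Thus it is hard to decide whether every reported case could be a false positive, or whether the true prevalence must be at least $99\%$ of the reported one. This is also why Theorem \ref{thm:lp} is stated in terms of tolerance. No efficient method can guarantee even a fixed fraction of the sharp lower bound itself.

\section{Graphical and causal constraints}
\label{sec:general}

We now let the true variables $V$ follow any \textbf{linear model}. By this we mean a polytope $\Psi$, a linear map from $\psi\in\Psi$ to a distribution $Q_\psi$ of $V$, and a linear target $\theta(\psi)$. The main examples are the instrumental variable graphs of \cite{fass}, with the distribution of the instruments treated as known. There $\psi$ is a distribution over potential outcomes, $\Psi$ may encode monotonicity, and $\theta$ may be an average treatment effect (ATE).

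\subsection{Models with several proxies}

Let $Y_1,\dots,Y_J$ be proxies, where $Y_j$ measures $X_j\in V$. A variable may have several proxies. The proxies have independent noise, and the parents of $Y_j$ form a set $C_j\subseteq V$ containing $X_j$. At each value of $C_j$, the probability that $Y_j\ne X_j$ is at most $\epsilon_j$. The mechanism of $Y_j$ therefore copies $X_j$ with probability $1-\epsilon_j$, and otherwise draws from a kernel $K_j(v_{C_j},\cdot)$. Let $\epsilon=\sum_j\epsilon_j<1$.

The observed record consists of the proxies and the correctly measured variables. We assume that each variable in $V$ is recorded or has a proxy. An $\eta$-explanation is now a choice of $\psi\in\Psi$ and $K_1,\dots,K_J$ whose record distribution is within $\eta$ of the observed distribution $P$, and $\Theta(\eta)$ is defined as before.

Write $o(v)$ for the record produced by $v$ without error. Write $o_j(v,y)$ for the same record with its $j$th proxy set to $y$. Put $\kappa_0=\prod_j(1-\epsilon_j)$ and $\kappa_j=\epsilon_j\prod_{i\ne j}(1-\epsilon_i)$. The variables of the LP are $\psi\in\Psi$, the kernels $K_j$, and arrays $\phi_j\ge0$ with $\sum_y\phi_j(v,y)=Q_\psi(v)$. Define
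\[
F(o)=\kappa_0\sum_{v:\,o(v)=o}Q_\psi(v)+\sum_j\kappa_j\sum_{v,y:\,o_j(v,y)=o}\phi_j(v,y).
\]
The observed data and envelope constraints become
\begin{equation}\label{eq:general}
\sum_o\big(F(o)-P(o)\big)_+\le\eta,\qquad
\sum_{v,y}\big(\kappa_0\phi_j(v,y)-P(o(v))K_j(v_{C_j},y)\big)_+\le\eta\quad\forall j.
\end{equation}
These are linear after adding slack variables. Let $\cI(\eta)$ be the interval of feasible values of $\theta(\psi)$.

\begin{proposition}\label{prop:general}
For every linear model, every $P$ and every $\eta\ge0$,
\[
\Theta(\eta)\subseteq\cI(\eta)\subseteq\Theta\Big(\epsilon^2+\sum_{i<j}\epsilon_i\epsilon_j+(1+2\epsilon)\eta\Big).
\]
This remains true if any linear constraints on $(\psi,K_1,\dots,K_J)$ are added to both the model and the LP.
\end{proposition}

At $\eta=0$ the tolerance is at most $\frac32\epsilon^2$, for any number of proxies. The last sentence covers unidirectional errors, symmetric errors and errors that decay with distance, which are assumptions (A1)--(A3) of \cite{fass}.

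\subsection{Sampling error}

Let $\hat P$ be the empirical distribution of $n$ independent records on $N$ cells. By the Cauchy--Schwarz and bounded differences inequalities, with probability at least $1-\alpha$,
\[
d(\hat P,P)\le\eta_n:=\tfrac12\sqrt{N/n}+\sqrt{\log(1/\alpha)/(2n)}.
\]
On this event, for one proxy, Proposition \ref{prop:general} and the triangle inequality give
\[
\Theta_P(0)\subseteq\cI_{\hat P}(\eta_n)\subseteq\Theta_P\big(\epsilon^2+(2+2\epsilon)\eta_n\big),
\]
where subscripts indicate the table used. The non-convex set $\Theta_{\hat P}(\eta_n)$ has the same coverage guarantee and lies in $\Theta_P(2\eta_n)$. The two tolerances are within a constant factor while $\eta_n\ge\epsilon^2$.

For larger samples the term $\epsilon^2$ cannot be removed efficiently. Fix $t<1$ and a sufficiently small rational $\epsilon$. Suppose a procedure uses polynomially many samples and steps, and in every Markov chain model returns a lower bound that is valid with probability at least $2/3$, and is at least $\min\Theta_P(t\epsilon^2)$ with probability at least $2/3$. Running it on data simulated from $P$ distinguishes the two cases of Theorem \ref{thm:hard} with $\delta<(1-t)/2$. So no such procedure exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

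\subsection{Error mechanisms for which an LP is sharp}

Consider again one nondifferential proxy, and let $A$ collect the other variables of $V$. A \emph{rate matrix} $G$ has non-negative off-diagonal entries and zero row sums. Call $M$ a \textbf{resolvent} if $M=(I-G)^{-1}$ for such a $G$. The report is then the state of a Markov process started at the truth and stopped at an independent exponential time. An example is contamination, in which the truth is replaced, with a fixed probability less than one, by an independent draw.

\begin{proposition}\label{prop:exact}
\leavevmode
\begin{enumerate}
\item[(a)] In any linear model, the sharp bounds under the assumption that $M$ is a resolvent are the optima of the LP with constraints $\psi\in\Psi$, $G$ a rate matrix, and $Q_\psi=P(I-G)$. If $X$ is binary and $\epsilon<1/2$, adding $G_{01},G_{10}\le\epsilon(1+G_{01}+G_{10})$ gives exactly $\Theta(0)$.
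\item[(b)] Let $\mathcal M$ be a class of invertible $k\times k$ stochastic matrices containing $I$. If the set of distributions $\{Q:QM=P\text{ for some }M\in\mathcal M\}$ is convex for every table $P$, then every member of $\mathcal M$ is a resolvent.
\end{enumerate}
\end{proposition}

\subsection*{Application: Bounding the ATE with a misclassified outcome}

Let $Z$ be an instrument for a binary treatment $D$, which is confounded with an outcome $X$. Let $Y$ be a nondifferential proxy for $X$. This is the instrumental variable example of \cite{fass} with the edge from the confounder to $Y$ removed. Take $\psi$ to be the distribution of the potential outcomes $(D(z))_z$, $X(0)$ and $X(1)$. Then
\[
Q_\psi(z,j,x)=P(Z=z)\,\psi\{D(z)=j,\ X(j)=x\},\qquad\theta(\psi)=E_\psi[X(1)-X(0)].
\]
Substituting $Q_\psi$ into \eqref{eq:obs} and \eqref{eq:env}, with $A=(Z,D)$, gives valid bounds on the ATE with tolerance $\epsilon^2$, for any number of outcome levels. For a binary outcome and $\epsilon<1/2$, Proposition \ref{prop:exact} gives the sharp bounds. \hfill\qedsymbol

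\section{Related work}

Bounds under contaminated and corrupted sampling originate with \cite{horowitz}. Restrictions on the misclassification matrix, including (E), are studied in \cite{molinari}, and identified sets for finite mixtures with an exclusion restriction are characterized in \cite{henry}. Analytic bounds for binary variables appear in \cite{fass} for the Markov chain and in \cite{jiang} for instrumental variables. Inverting the error matrix is a classical correction (e.g., see \cite{kuroki}). Proposition \ref{prop:exact} treats the inverse as an LP variable, and its part (b) rests on a standard characterization of M-matrices \cite{berman}. Approximations for small measurement error go back at least to \cite{chesher}, and \cite{ogut} gives an interval that is sharp to second order in the curvature of continuous measurements. Our guarantee concerns a different quantity, and is uniform over tables of all sizes.

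Linear programming for causal bounds was introduced in \cite{balke} and extended in \cite{fass,sachs}. Recently, \cite{bellot} characterized when sharp bounds reduce to one LP, for diagrams with at most two hidden causes in each confounded component. General discrete problems can be written as polynomial programs \cite{duarte,zhang}, and the branch and bound method of \cite{duarte} covers measurement error. These works either require exact linearity or give no polynomial time guarantee. We know of no earlier result that determines the best accuracy achievable in polynomial time under nondifferential error.

The equation $P=QM$ is a non-negative matrix factorization. Exact factorization is NP-hard \cite{vavasis} and complete for the existential theory of the reals \cite{shitov}. Those results concern the existence of a factorization. Here one always exists, $M$ is near the identity, and hardness must survive a perturbation of $P$ whose size does not shrink with the dimension. McCormick relaxations \cite{mccormick} have also been analysed for the related pooling problem \cite{dey}, where the ratio grows with the size of the network. Our reductions use the conflict graph of \cite{fglss}, the smoothing of label cover due to \cite{khot}, and the layering of \cite{dgkr}.

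\section{Discussion}

We determined how much of the nondifferential assumption can be used in polynomial time. An LP recovers it up to a perturbation of the data of size $\epsilon^2$, in any linear causal model. For small $\epsilon$, no efficient method improves on that LP by a constant factor at any tolerance $t\epsilon^2$ with $t\le 1$, unless $\mathrm P=\mathrm{NP}$.

The lower bounds are worst case statements in which both $X$ and $A$ have many levels. For small tables, global optimization may still give the sharp bounds. Our guarantees use a bound on the error rate of each level, which is stronger than a bound on the overall proportion of errors. We have not determined the best tolerance under the weaker assumption, or the best constant for several proxies.

\appendix

\section{Proofs of Proposition \ref{prop:general} and Theorem \ref{thm:lp}}

Write $(Q\otimes K)(v,y)=Q(v)K(v,y)$. We first show that the envelope constraints force $\phi$ to be close to this product.

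\begin{lemma}\label{lem:env}
Let $\phi(v,y)$ be a distribution with marginal $Q(v)$, and let $K$ be a stochastic kernel. Let $P^\circ\ge0$ have total mass at most one, and let $\kappa\in(0,1]$. If $\sum_{v,y}(\kappa\phi(v,y)-P^\circ(v)K(v,y))_+\le\eta$, then $d(\phi,Q\otimes K)\le1-\kappa+2\eta$.
\end{lemma}

\begin{proof}
Let $\nu(v,y)=\min\{\kappa\phi(v,y),P^\circ(v)K(v,y)\}$ and $\nu(v)=\sum_y\nu(v,y)$. Then $\nu(v)\le\min\{\kappa Q(v),P^\circ(v)\}$, and the total mass of $\nu$ is at least $\kappa-\eta$. When $P^\circ(v)>0$,
\[
\kappa\phi(v,y)\ge\nu(v,y)\ge\frac{\nu(v)\nu(v,y)}{P^\circ(v)},\qquad
\kappa Q(v)K(v,y)\ge\nu(v)\frac{\nu(v,y)}{P^\circ(v)}.
\]
When $P^\circ(v)=0$ we have $\nu(v)=0$. Summing and applying Cauchy--Schwarz,
\[
\kappa\sum_{v,y}\min\{\phi,Q\otimes K\}\ge\sum_{v:P^\circ(v)>0}\frac{\nu(v)^2}{P^\circ(v)}\ge\Big(\sum_v\nu(v)\Big)^2\ge\kappa^2-2\kappa\eta.
\]
The left side equals $\kappa(1-d(\phi,Q\otimes K))$.
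\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Given $\psi$ and kernels $K_j$, let $P'$ be the record distribution they generate. Let $F'$ be the value of $F$ at $\phi_j=Q_\psi\otimes K_j$. Then $F'$ is the part of $P'$ in which at most one proxy draws from its kernel. So $P'-F'$ is non-negative and has mass at most $\sum_{i<j}\epsilon_i\epsilon_j$.

Suppose $d(P',P)\le\eta$, and take $\phi_j=Q_\psi\otimes K_j$. The first constraint in \eqref{eq:general} holds because $F'\le P'$. Also $\kappa_0Q_\psi(v)\le P'(o(v))$, so the second sum in \eqref{eq:general} is at most $\sum_v(P'(o(v))-P(o(v)))_+$. This is at most $\eta$ because $o$ is injective. Hence $\Theta(\eta)\subseteq\cI(\eta)$.

Conversely, take a feasible point of the LP, and form $P'$ and $F'$ from its own $\psi$ and $K_j$. Lemma \ref{lem:env}, with $P^\circ(v)=P(o(v))$ and $\kappa=\kappa_0\ge1-\epsilon$, gives $d(\phi_j,Q_\psi\otimes K_j)\le\epsilon+2\eta$. Since $\sum_{j\ge1}\kappa_j\le\epsilon$,
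\[
d(P',P)\le\sum_o(P'-F')+\sum_o(F'-F)_++\sum_o(F-P)_+\le\sum_{i<j}\epsilon_i\epsilon_j+\epsilon(\epsilon+2\eta)+\eta.
\]
Neither direction changes $\psi$ or any $K_j$, so further constraints on them are preserved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Take $J=1$, $C_1=\{X\}$ and $\eta=0$, and let $\Psi$ be the set of all distributions of $(A,X)$. Then $F$ has mass one, so \eqref{eq:general} reduces to \eqref{eq:obs} and \eqref{eq:env}. This gives both inclusions, and $B(0)\le B_{\LP}$.

Now let $(Q,K,\phi)$ minimize the objective, and put $\tilde Q(a,y)=\sum_x\phi(a,x,y)$. Then $P=(1-\epsilon)Q+\epsilon\tilde Q$. Lemma \ref{lem:env} gives $d(QK,\tilde Q)\le\epsilon$. Summing \eqref{eq:env} over $x$ gives $(1-\epsilon)\tilde Q\le PK$, so $d(PK,\tilde Q)\le\epsilon$ as well. Define
\[
Q_t=\frac{(1-t)P+t(1-\epsilon)Q}{1-t\epsilon},\qquad M_t=(1-t\epsilon)I+t\epsilon K.
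\]
Since $Q_t$ is a convex combination of $P$ and $Q$, we have $d(Q_tK,\tilde Q)\le\epsilon$. Moreover $Q_tM_t-P=t\epsilon(Q_tK-\tilde Q)$. So $(Q_t,M_t)$ is a $t\epsilon^2$-explanation, and
\[
B(t\epsilon^2)\ge\theta(P)-\theta(Q_t)=\frac{t(1-\epsilon)}{1-t\epsilon}B_{\LP}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
\label{app:hard}

\subsection{Preliminaries}
\label{app:prelim}

Put $\rho=\epsilon/(1-\epsilon)$. Given $(Q,M)$ satisfying (E), let $g(a,x)=Q(a,x)M(x,x)$. Let $m(x,y)=M(x,y)/M(x,x)$ for $y\ne x$, and $m(x,x)=0$. Then $QM=g(I+m)$, and $m$ has row sums at most $\rho$. Conversely, let $g,m\ge0$, where $m$ has zero diagonal and row sums $\sigma_x\le\rho$. Then $(g,m)$ arises in this way from
\[
Q(a,x)=(1+\sigma_x)g(a,x),\qquad M(x,\cdot)=(I+m)(x,\cdot)/(1+\sigma_x).
\]

A \emph{label cover} instance is a simple bipartite graph with sides $V^+$ and $V^-$, and a finite label set for each vertex. Each edge $wu$, with $w\in V^+$ and $u\in V^-$, has a map $\pi_{wu}$ from the labels of $w$ to the labels of $u$. A labeling satisfies the edge if $\pi_{wu}$ sends the label of $w$ to that of $u$. We use the following consequence of the PCP theorem \cite{almss} and parallel repetition \cite{raz}, applied to the regular formulas of \cite{feige}.

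\begin{fact}
For every $s>0$ there is a constant $R_0$ such that the following is NP-hard. Given a label cover instance that is regular on each side, with degrees and label sets of size at most $R_0$, distinguish the case in which some labeling satisfies every edge (YES) from the case in which every labeling satisfies at most a fraction $s$ of the edges (NO).
\end{fact}

Fix an integer $L\ge10/\delta$, and set
\[
\beta=1/L,\qquad q=3L,\qquad s=\beta^2/q.
\]
In this appendix, ``bounded'' and $O(\cdot)$ refer to constants that depend only on $L$. They depend on neither the instance nor $\epsilon\le1/2$. We write $\|\cdot\|$ for the sum of the absolute values of the entries of a table.

\subsection{A layered instance}

Start from an instance as in the Fact. We first smooth it, following \cite{khot}. Let $W^+$ consist of the strings of length $q^3$ over $V^+$. Let $W^-$ consist of the strings of that length with one entry in $V^-$ and the rest in $V^+$. A string in $W^+$ is adjacent to one in $W^-$ if they are adjacent at the exceptional position and equal elsewhere. Labels are strings of labels, and the edge map acts at the exceptional position only.

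Next we form layers, following \cite{dgkr}. For $0\le\ell\le L$ let $V_\ell=(W^+)^\ell\times(W^-)^{L-\ell}$. Join $w\in V_\ell$ to $u\in V_{\ell-1}$ if they are adjacent in coordinate $\ell$ and equal elsewhere. Again labels are tuples of labels, and $\pi_{wu}$ acts on coordinate $\ell$ only. The result has polynomial size and the following properties.
\begin{enumerate}
\item[(L1)] The graph between consecutive layers is regular on each side. Degrees and label sets are bounded.
\item[(L2)] A vertex of $V_{\ell-1}$ and a vertex of $V_{\ell+1}$ have at most one common neighbor.
\item[(L3)] Two distinct labels of $w\in V_\ell$ have the same image under $\pi_{wu}$ for at most a fraction $q^{-3}$ of the neighbors $u\in V_{\ell-1}$.
\item[(L4)] In the YES case, one labeling of all layers satisfies every edge. In the NO case, every labeling satisfies at most a fraction $s$ of the edges between any two consecutive layers.
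\end{enumerate}
Property (L1) is immediate. For (L2), the common neighbor takes coordinate $\ell$ from the upper vertex and all other coordinates from the lower one. For (L3), fix a position at which the labels differ. Their images differ unless the edge acts at that position. For (L4), label each entry separately in the YES case. In the NO case, fixing the position at which an edge acts and all the other entries partitions the edges into copies of the original instance.

\subsection{The table}

Number the labels of each vertex by distinct elements of $\mathbb Z_R$, for a bounded $R$. The levels of $X$ are the pairs $x=(u,i)$ with $u\in V_\ell$ for some $\ell$ and $i\in\mathbb Z_R^L$. We say that such an $x$ is in layer $\ell$, and set $h(x)=\ell$. Let $\mu_x$ be the reciprocal of the number of levels in that layer.

Let $e_1,\dots,e_L$ be the unit vectors of $\mathbb Z_R^L$. For each edge between $u\in V_{\ell-1}$ and $w\in V_\ell$, each label $b$ of $u$, and each $i$, draw an \emph{arc}
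\[
(u,i)\to(w,i+be_\ell)\qquad\text{with label }b.
\]
Two levels are joined by at most one arc. By (L2), they are joined by at most one directed path of length two. For $y=(w,i)$ in layer $\ell\ge1$ and a label $b$ of $w$, define the \emph{bundle}
\[
\Bun(y,b)=\{(u,\,i-\pi_{wu}(b)e_\ell):u\in V_{\ell-1}\text{ adjacent to }w\}.
\]
It contains one in-neighbor of $y$ for each lower neighbor of $w$. For a set $S$ of in-neighbors of $y$, let
\[
r_y(S)=\max_b|S\cap\Bun(y,b)|.
\]
Call a path $x\to y\to z$ \emph{consistent} if $x\in\Bun(y,b)$, where $b$ is the label of $y\to z$.

For $x=(u,i)$ below the top layer, let $D_x$ be the number of neighbors of $u$ in the next layer. Let $\Gamma(x,y)=1/D_x$ on arcs and $0$ elsewhere. The ratio $\mu_x/D_x$ is the same for all in-neighbors $x$ of $y$, and we call it $\omega_y$. Counting edges with (L1) gives
\begin{equation}\label{eq:count}
\omega_y\,|\Bun(y,b)|=\mu_y.
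\end{equation}

The variable $A$ has a value $[x]$ for each level $x$. It also has a value $[y,S]$ for each level $y$ and each non-empty set $S$ of in-neighbors of $y$. Define a table $P_0$ by
\[
P_0([x],x)=\mu_x,\qquad P_0([y,S],x)=\gamma\mu_x\quad\text{for }x\in S,
\]
with all other entries zero. Each $x$ belongs to $S$ for a bounded number of pairs $(y,S)$. We fix a rational $\gamma>0$, depending only on $L$, such that $\sum_aP_0(a,x)\le(1+\beta)\mu_x$.

Let $\tilde P$ be the table $P_0\sum_{j=0}^L(\rho\Gamma)^j$ with two kinds of entries lowered.
\begin{enumerate}
\item[(a)] The entry at $([y,S],y)$ is lowered from $\gamma\rho\omega_y|S|$ to $\gamma\rho\omega_yr_y(S)$.
\item[(b)] For each consistent path $x\to y\to z$, the entry at $([x],z)$ is lowered to zero.
\end{enumerate}
Finally, put $Z=\|\tilde P\|$ and $P=\tilde P/Z$. The row sums of $\Gamma$ are bounded, so $\|P_0(\rho\Gamma)^j\|=O(\epsilon^j)$, and
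\[
L+1\le Z\le(1+\beta)(L+1)+O(\epsilon).
\]
The construction takes polynomial time. We make $P$ strictly positive in Section \ref{app:positive}.

\subsection{The YES case}

Fix a labeling that satisfies every edge. Call an arc out of $(u,i)$ \emph{used} if its label is the label assigned to $u$. The tails of the used arcs into $y=(w,i)$ then form the bundle of the label assigned to $w$. Let $m=\rho\Gamma$ on used arcs and $m=0$ elsewhere. Its row sums are $\rho$ below the top layer and zero in the top layer.

Define $g$ layer by layer from $g=\tilde P-gm$. We claim that $0\le g\le\tilde P$. Fix a value of $A$ whose row of $P_0$ is supported on layer $\ell$. In this row, $g$ vanishes below layer $\ell$ and equals $P_0$ on layer $\ell$. Suppose the claim holds up to layer $\ell+j-1$. Then $0\le gm\le P_0(\rho\Gamma)^j$ on layer $\ell+j$, which proves the claim at all entries that were not lowered.

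At an entry of type (a), $gm$ equals $\gamma\rho\omega_y$ times the size of the intersection of $S$ with a bundle. So $gm\le\tilde P$ there. At an entry of type (b), uniqueness of the path gives $(gm)([x],z)=g([x],y)m(y,z)$. If $y\to z$ is unused, this is zero. If it is used, consistency implies that $x\to y$ is used, and then $g([x],y)=\rho\omega_y-\rho\omega_y=0$. The claim follows.

Thus $(g/Z,m)$ gives an exact explanation of $P$. In it, every level below the top is reported one layer higher with probability $\epsilon$, and no other errors occur. Since $g\ge P_0$, those levels have total probability at least $L/Z$. For small $\epsilon$,
\[
B(0)\ge\epsilon L/Z\ge\epsilon\big((1+\beta)^{-2}-O(\epsilon)\big)\ge(1-\delta)\epsilon.
\]

\subsection{The NO case}

Take a $t\epsilon^2$-explanation $(Q,M)$ with $t\le1$, and rescale $Q$ to have mass $Z$. Write $M=I+\epsilon E$. The rows of $E$ sum to zero, and their off-diagonal entries are non-negative with sum at most one. We have $\|QM-\tilde P\|=O(\epsilon^2)$ and hence $\|Q-P_0\|=O(\epsilon)$. Substituting into $Q=QM-\epsilon QE$ gives
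\begin{equation}\label{eq:first}
\|Q-(\tilde P-\epsilon P_0E)\|=O(\epsilon^2).
\end{equation}
For an arc $x\to y$ let $f(x,y)=D_xE(x,y)$, and write $f(S,y)=\sum_{x\in S}f(x,y)$. Since $\rho=\epsilon+O(\epsilon^2)$, equation \eqref{eq:first} gives
\begin{align}
Q([x],y)&=\epsilon\omega_y\big(1-f(x,y)\big)+\xi([x],y)\qquad\text{for arcs }x\to y,\label{eq:private}\\
Q([y,S],y)&=\epsilon\gamma\omega_y\big(r_y(S)-f(S,y)\big)+\xi([y,S],y),\label{eq:check}
\end{align}
with $\|\xi\|=O(\epsilon^2)$. Let $\Phi=\sum_{x\to y}\mu_xE(x,y)$ be the total flow along arcs. Each layer of tails contributes at most one to $\Phi$.

\paragraph{Step 1: the bias is controlled by $\Phi$.}
Consider the cells $([x],y)$ for which $y\ne x$ and $x\to y$ is not an arc. Their total mass under $\tilde P$ is $O(\epsilon^2)$. Since $Q\ge0$, equation \eqref{eq:first} shows that the sum of $\mu_xE(x,y)$ over these pairs is $O(\epsilon)$. Every arc raises $h$ by one. Using \eqref{eq:first} again,
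\begin{equation}\label{eq:bias}
\sum_{a,y}(\tilde P-Q)(a,y)h(y)
=\epsilon\sum_{a,x,y}P_0(a,x)E(x,y)\big(h(y)-h(x)\big)+O(\epsilon^2)
\le(1+\beta)\epsilon\Phi+O(\epsilon^2).
\end{equation}

\paragraph{Step 2: flows into a level are limited by $r_y$.}
Let $v_y=\max_S(f(S,y)-r_y(S))_+$. By \eqref{eq:check} and $Q\ge0$, we have $\sum_y\omega_yv_y=O(\epsilon)$. Put $f'(x,y)=(f(x,y)-v_y)_+$. Then
\begin{equation}\label{eq:rank}
f'(S,y)\le r_y(S)\quad\text{for all }y,S,\qquad\sum_{x\to y}\omega_y|f(x,y)-f'(x,y)|=O(\epsilon).
\end{equation}
The second statement holds because in-degrees are bounded. For the first, let $S'$ be the subset of $S$ on which $f'(\cdot,y)>0$. If $S'$ is non-empty, then $f'(S,y)\le f(S',y)-v_y\le r_y(S')\le r_y(S)$. In particular $f'\le1$.

\paragraph{Step 3: few bundles receive much flow.}
For $y=(w,i)$ above layer $0$, let $\alpha_y(b)\in[0,1]$ be the mean of $f'(\cdot,y)$ over $\Bun(y,b)$. Let $\Lambda_y=\{b:\alpha_y(b)\ge\beta\}$. We claim that $|\Lambda_y|<q$.

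Suppose $\Lambda_y$ contains $q$ distinct labels. For each lower neighbor $u$ of $w$, add up $f'(\cdot,y)$ over the $q$ corresponding bundle members with first component $u$, counted with multiplicity. This sum is always at most $q$. If the $q$ labels have distinct images under $\pi_{wu}$, the members are distinct, and they form a set $S$ with $r_y(S)=1$. The sum is then at most one. By (L3), the images are distinct for all but a fraction $1/q$ of the neighbors. Averaging over $u$ gives $q\beta\le2$, which contradicts $q\beta=3$.

\paragraph{Step 4: little flow leaves $y$ with a label in $\Lambda_y$.}
Fix $1\le\ell\le L-1$. Call an arc $y\to z$ out of layer $\ell$ \emph{listed} if its label lies in $\Lambda_y$. For $z$ in layer $\ell+1$, let $S_z$ be the set of tails of listed arcs into $z$. By \eqref{eq:rank},
\[
\sum_{\text{listed }y\to z}\mu_yE(y,z)=\sum_z\omega_zf(S_z,z)\le\sum_z\omega_zr_z(S_z)+O(\epsilon).
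\]
For $u\in V_\ell$ and $i\in\mathbb Z_R^L$, let $\Lambda^i(u)$ be the set of labels $b$ of $u$ such that $b\in\Lambda_{(u,\,i-be_{\ell+1})}$. For $z=(w,i)$, let $b^i_w$ attain the maximum in $r_z(S_z)$. By \eqref{eq:count} and (L1),
\[
\sum_z\omega_zr_z(S_z)=\Pr\big[\pi_{wu}(b^i_w)\in\Lambda^i(u)\big],
\]
where $i$ is uniform and $wu$ is an independent uniform edge between $V_{\ell+1}$ and $V_\ell$.

Translation preserves the uniform distribution of $i$. So for each $u$, the mean of $|\Lambda^i(u)|$ equals the mean of $|\Lambda_{(u,i)}|$, which is less than $q$. By Markov's inequality, $|\Lambda^i(u)|>q/\beta$ with probability at most $\beta$.

Now fix $i$. Label each $w$ by $b^i_w$, and each $u$ by a uniform element of $\Lambda^i(u)$, or arbitrarily if this set is empty. An edge with $\pi_{wu}(b^i_w)\in\Lambda^i(u)$ and $|\Lambda^i(u)|\le q/\beta$ is satisfied with probability at least $\beta/q$. By (L4), such edges make up a fraction at most $sq/\beta=\beta$. Therefore, for each $\ell$,
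\begin{equation}\label{eq:listed}
\sum_{\text{listed }y\to z}\mu_yE(y,z)\le2\beta+O(\epsilon).
\end{equation}

\paragraph{Step 5: the remaining flow causes misfit.}
The tables $QM$ and $\tilde P$ have equal mass, so $\sum(QM-\tilde P)_+\le t\epsilon^2Z$. Distinct consistent paths give distinct cells of type (b), and $\tilde P$ vanishes on them. Hence
\[
t\epsilon^2Z\ge\sum_{\text{consistent }x\to y\to z}Q([x],y)\,\epsilon E(y,z).
\]
Substitute \eqref{eq:private}, and replace $f$ by $f'$ using \eqref{eq:rank}. Since $\sum_{z\ne y}E(y,z)\le1$, the total error is $O(\epsilon^3)$. Let $b_{yz}$ be the label of $y\to z$. Summing over $x\in\Bun(y,b_{yz})$ with \eqref{eq:count} gives
\[
tZ\ge\sum_{y\to z,\ h(y)\ge1}\mu_yE(y,z)\big(1-\alpha_y(b_{yz})\big)-O(\epsilon).
\]
The weights $\mu_yE(y,z)$ in this sum total at least $\Phi-1$ and at most $L$. On unlisted arcs $\alpha_y(b_{yz})<\beta$. By \eqref{eq:listed}, listed arcs have total weight at most $2\beta L+O(\epsilon)$. So
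\[
tZ\ge\Phi-1-3\beta L-O(\epsilon)=\Phi-4-O(\epsilon).
\]
Since $Z\ge L$, we get $\Phi/Z\le t+4\beta+O(\epsilon)$. Dividing \eqref{eq:bias} by $Z$,
\[
B(t\epsilon^2)\le(1+\beta)(t+4\beta)\epsilon+O(\epsilon^2)\le(t+9\beta)\epsilon+O(\epsilon^2).
\]
This is at most $(t+\delta)\epsilon$ once $\epsilon$ is below a threshold that depends only on $L$.

\subsection{Strict positivity}
\label{app:positive}

Let $\zeta=\mathbf 1\sum_{j=0}^L(\rho\Gamma)^j$, where $\mathbf 1$ is the all-ones row vector indexed by levels. Since $\Gamma^{L+1}=0$, we have $\zeta=\mathbf1+\rho\zeta\Gamma$. Before normalizing, add the same positive multiple of $\zeta$ to every row of $\tilde P$, with total added mass $\epsilon^3$.

In the YES case, $m\le\rho\Gamma$, so induction over layers shows that the solution of $g'=\zeta-g'm$ satisfies $0\le g'\le\zeta$. Adding the corresponding multiple of $g'$ to each row of $g$ gives an exact explanation of the new table. In the NO case, the added mass is absorbed by the error terms above, the smallest of which is the $O(\epsilon^3)$ in Step 5. Both conclusions therefore hold for the positive table. \hfill\qedsymbol

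\section{Proof of Proposition \ref{prop:trivial}}

\begin{proof}
We use the Fact and the notation $(g,m)$ from Appendix \ref{app:prelim}, now with $s=\delta/4$. Note that $\epsilon\le\rho\le1$. Let the label cover instance have $n$ edges.

Form the conflict graph $H$ \cite{fglss}. It has one \emph{group} of vertices for each edge $wu$ of the instance, with one vertex for each label $b$ of $w$. This vertex proposes $b$ for $w$ and $\pi_{wu}(b)$ for $u$. Two vertices of $H$ are adjacent if they propose different labels for a common endpoint. Groups have size at most $R_0$, and the degree of $H$ is bounded in terms of $s$. In the YES case, $H$ has an independent set $U$ with exactly one vertex in each group. In the NO case, every independent set has size at most $sn$.

The values of $A$ are the edges $e$ of $H$ and the groups $i$. The levels are the edges $e$, the vertices $v$ and the groups $i$. Let $T$ be the set of group levels. Define
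\[
\tilde P(e,e)=1,\qquad\tilde P(e,v)=\rho\ \ (v\in e),\qquad\tilde P(i,v)=1\ \ (v\in i),\qquad\tilde P(i,i)=\rho,
\]
with all other entries zero. Its mass $Z$ is at most $Cn$, where $C$ depends only on $s$. Put $P=\tilde P/Z$, so that $p=\rho n/Z$.

In the YES case, set $m(e,v)=\rho$ for $v\in U\cap e$ and $m(v,i)=\rho$ for $v\in U\cap i$, with $m=0$ elsewhere. Independence of $U$ makes every row sum at most $\rho$. Let $g$ equal $\tilde P$, except that $g(e,v)=0$ for $v\in U$ and $g(i,i)=0$. Then $g(I+m)=\tilde P$, and the levels in $T$ have no true mass. So $\min\Theta(0)=0$.

In the NO case, put $c=s^2/(6R_0C)$ and take a $c\epsilon^2$-explanation, rescaled to mass $Z$. Write $P'=QM=g(I+m)$, so that $g\le P'$. Let $\Delta_a=\sum_y|P'(a,y)-\tilde P(a,y)|$. Then
\[
\sum_a\Delta_a\le2c\epsilon^2Z\le s^2\rho^2n/(3R_0).
\]
Let $\tau_x=\sum_{y\in T}m(x,y)\le1$, and call a vertex $v$ \emph{active} if $\tau_v>s\rho/R_0$.

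Suppose both endpoints of $e=\{v,v'\}$ are active, and let $g_e=g(e,v)+g(e,v')$. In row $e$, the mass misreported into $v$ and $v'$ is at most $\rho\sum_xg(e,x)$. Using $g\le P'$ at the other levels, we get
\[
2\rho\le g_e+\rho(1+g_e)+\Delta_e,\qquad\text{so}\qquad2g_e\ge\rho-\Delta_e.
\]
Row $e$ of $\tilde P$ vanishes on $T$, so also $\Delta_e\ge s\rho g_e/R_0$. Together these give $\Delta_e\ge s\rho^2/(3R_0)$. There are therefore at most $sn$ such edges. Deleting one endpoint of each leaves an independent set of active vertices, so at most $2sn$ vertices are active.

For a group $i$ with no active vertex,
\[
\sum_{x\in T}Q(i,x)\ge\sum_{y\in T}P'(i,y)-\sum_{x\notin T}g(i,x)\tau_x\ge\rho-s\rho-\Delta_i.
\]
Summing over these groups, the true mass of $T$ is at least $(1-2s)(1-s)\rho n-s\rho n\ge(1-\delta)\rho n$. Dividing by $Z$ completes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:exact}}

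\begin{proof}
(a) For a rate matrix $G$, the matrix $(I-G)^{-1}=\int_0^\infty e^{-t}e^{tG}\,dt$ exists and is stochastic. The equation $Q_\psi(I-G)^{-1}=P$ is equivalent to $Q_\psi=P(I-G)$, which is linear in $(\psi,G)$.

For binary $X$ and $\epsilon<1/2$, assumption (E) gives $M_{01}+M_{10}<1$. Then $G=I-M^{-1}$ has zero row sums and off-diagonal entries $G_{xy}=M_{xy}/(1-M_{01}-M_{10})\ge0$, so $M$ is a resolvent. Conversely, every binary resolvent has $M_{xy}=G_{xy}/(1+G_{01}+G_{10})$ for $x\ne y$. So (E) is equivalent to the two stated inequalities.

(b) Let $M\in\mathcal M$, and take $P=M/k$, a table in which $A$ has $k$ values. Both $(I/k,M)$ and $(M/k,I)$ explain $P$. By convexity, for each $t\in(0,1)$ some $M_t\in\mathcal M$ satisfies $(tI+(1-t)M)M_t=M$. Put $G=I-M^{-1}$, which has zero row sums. Multiplying on the left by $M^{-1}$ gives $(I-tG)M_t=I$. Hence $M_t=I+tG+O(t^2)$ as $t\to0$. Since $M_t\ge0$, the off-diagonal entries of $G$ are non-negative. So $M=(I-G)^{-1}$ is a resolvent.
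\end{proof}

\end{document}
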